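# Which Sensitivity Analyses for Path-Specific Effects Are Multiply Robust? A Classification and Lower Bounds for Discrete Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Summary.** The density-based one-step estimator of a longitudinal path-specific effect tolerates misspecification of any one nuisance block. The sensitivity analysis that accompanies it needs every mediator law to be correct. We determine how much of this loss is avoidable. In our setting the baseline covariates are continuous, treatments are ignorable, and the intermediate variables and outcome take finitely many values and may be arbitrarily confounded. We consider sensitivity analyses that are specified within covariate strata, are continuous in the observed law, and cannot be refuted by the data. Such an analysis keeps blockwise multiple robustness if and only if it randomly reassigns treatment histories to the mediators and applies a mean-preserving recoding to the outcome, under explicit constraints. With a binary outcome and one non-outcome assignment pattern, it can only multiply each stratum-specific effect by a prespecified factor in $[0,1]$. Every other analysis of this kind has a block in which nuisance error $\varepsilon$ forces worst-case estimation error of order at least $\varepsilon^2$, even when all other nuisance functions are known. Without the stratum and continuity restrictions, a robust and irrefutable analysis must lie in an explicit interval. That interval is exact when each block contains one variable.

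**Key words:** Edge g-formula; Minimax lower bound; Multiple robustness; Partial identification; Sensitivity analysis; Unmeasured confounding.

## 1. Introduction

A reported effect along a causal pathway faces two objections. The working models may be wrong, and the mediators may share unmeasured causes with one another and with the outcome. Multiply robust estimation addresses the first objection, and sensitivity analysis the second. This paper asks when a single analysis can address both.

Under independent structural errors, an edge-consistent path-specific mean equals the edge g-formula (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016). Tchetgen Tchetgen and Shpitser (2012) gave a triply robust estimator for one mediator. Further robust estimators are due to Miles et al. (2020), Zhou (2022), and Qi and Zhang (2026). Ou, He, and Nabi (2026) treat repeated treatments with arbitrary sequences of intermediate variables. With $S$ non-outcome assignment patterns, their density-based estimator is consistent if any $S+1$ of $S+2$ nuisance blocks are correct.

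The sensitivity analyses of Tchetgen Tchetgen and Shpitser (2012) and Ou et al. (2026) have a weaker guarantee: all mediator laws must be consistently estimated. The latter analysis is also confined to $S=1$, and its extension to several patterns is left open. Other approaches use parametric models (Imai et al., 2010), bias formulas (VanderWeele, 2010), or bounds (Sjölander, 2009; Ding and VanderWeele, 2016; Ohnishi and Li, 2026). A standard requirement on a sensitivity model is that it place no restriction on the observed law (Robins et al., 2000; Franks et al., 2020). To our knowledge, it has not been determined which analyses meet this requirement and remain multiply robust.

Conditions for a given parameter to admit a doubly robust estimating function are studied by Robins and Rotnitzky (2001) and Ying (2024), the latter with emphasis on convexity. Robins and Ritov (1997) showed how rough dependence on covariates defeats uniformly consistent estimation. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove lower bounds in terms of nuisance errors, including squared-error terms for nonlinear functionals. Those works fix the functional. Here it is free to vary, and we look for all functionals that are both robust and causally attainable.

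We obtain three results. *First,* we classify the robust analyses among those that are specified within covariate strata, continuous, and irrefutable (Theorem 1). The classification holds for finite-valued variables and any number of treatments, mediators, and assignment patterns. It supplies a family of fully robust sensitivity analyses for every $S$ and proves that there are no others. For $S=1$ and a binary outcome, none of them can enlarge a stratum-specific effect or reverse its sign (Corollary 1).

*Second,* we quantify the cost of leaving this family. Root-$n$ estimation then requires an $n^{-1/4}$ error guarantee in some block, however well the others are known (Theorem 2). For the sensitivity model of Ou et al. (2026), we remove the requirement on one group of mediator laws and show that it cannot in general be removed for the other (Corollary 2).

*Third,* we allow an irrefutable analysis to be an arbitrary functional of the observed law. We give an interval that robustness prevents it from leaving, together with an explicit error bound for analyses that do leave it (Theorem 3). The interval is exact for singleton blocks, which includes ordinary mediation.

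Section 2 sets out the model. Section 3 gives the estimators and the classification, Section 4 the lower bounds, and Section 5 the results for arbitrary functionals. Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Target parameter and identified set

We observe i.i.d. copies of $O$, which consists of baseline covariates $C$, binary treatments $A=(A_1,\ldots,A_K)$, ordered intermediate variables $X_1,\ldots,X_m$, and an outcome $X_{m+1}=Y$. The covariates are uniform on $[0,1]^d$. Each $X_j$ takes finitely many values, and at least two. The outcome takes values in a finite set $\mathcal Y$, scaled so that $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. We write $x=(x_1,\ldots,x_m)$ and $x_{m+1}=y$.

Let $k(j)$ be the number of treatments preceding $X_j$, with $k(m+1)=K$. For a treatment history $b$, let $b[j]$ denote its first $k(j)$ components.

An *array* $f$ assigns a distribution $f_j(\cdot\mid b,x_{<j})$ to each *row* $(j,b,x_{<j})$, where $b\in\{0,1\}^{k(j)}$. We call $f_j$ the kernel of node $j$. An array is *positive* if all its entries are positive, and *deterministic* if all its rows are point masses.

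An observed law $P$ consists of treatment mechanisms $\pi$ and a measurable map $c\mapsto f_c$ giving the array in stratum $C=c$. Let $\mathcal M_\delta$ contain the laws whose treatment probabilities and array entries are all at least $\delta$, and put $\mathcal M=\bigcup_{\delta>0}\mathcal M_\delta$.

The pathways of interest assign a history $a_j\in\{0,1\}^{k(j)}$ to each node, with $a_{m+1}=a_Y$. For a sequence of histories $\beta=(b_1,\ldots,b_m)$, define
$$
q_\beta(x)=\prod_{j\le m}f_j(x_j\mid b_j,x_{<j}),\qquad \mu(x)=\sum_y y\,f_{m+1}(y\mid a_Y,x).
$$
Write $q$ for $q_\beta$ at $b_j=a_j$, and $q_0$ for $q_\beta$ at $b_j=a_Y[j]$. The edge g-formula and the mean under the ordinary regime $a_Y$ are
$$
\psi(f)=\sum_x q(x)\mu(x),\qquad \psi_0(f)=\sum_x q_0(x)\mu(x).
$$
Their difference is a path-specific effect. When a function of arrays is evaluated at a law, we mean its average over $C$, as in $\psi(P)=\int\psi(f_c)\,dc$.

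To describe confounding, we collect a subject's potential responses $X_j(b,x_{<j})$ in a random deterministic array $Z$, as in the response-type approach of Balke and Pearl (1997). Given $C$, the errors that generate treatment are independent of $Z$. The rows of $Z$ may be arbitrarily dependent. The subject's nested counterfactual outcome is $\psi(Z)$.

We say that $Z$ *reproduces* $f$ if, for every $b\in\{0,1\}^K$, the trajectory that $Z$ generates under $b$ has law $\prod_{j\le m+1}f_j(x_j\mid b[j],x_{<j})$. The identified set for the path-specific mean in a stratum is
$$
I(f)=\{E\psi(Z): Z\text{ reproduces }f\}.
$$

For $j\le m$, let
$$
\mathcal A_j=\{a_l[j]: j\le l\le m+1\}
$$
be the histories that node $j$ or a later node requires. An array is *anchored at $x$* if $f_j(x_j\mid b,x_{<j})=1$ for all $j\le m$ and $b\in\mathcal A_j$.

**Lemma 1 (Identified set).**

(a) *$I(f)$ is a compact subinterval of $[0,1]$ containing $\psi(f)$, and the graph of $I$ is closed.*

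(b) *If $z$ is a deterministic array with rows drawn independently from $f$, and $v(z)\in I(z)$ for every $z$, then $Ev(z)\in I(f)$.*

(c) *If $f$ is anchored at $x$, then $I(f)=\{\mu(x)\}$.*

(d) *If $z$ is deterministic and is anchored at no $x$, then $I(z)=[0,1]$.*

Once its sensitivity parameters are fixed, a sensitivity analysis reports a functional $\Psi(P)$ in place of $\psi(P)$. We call it *stratumwise* if
$$
\Psi(P)=\int\varphi(c,f_c)\,dc,
$$
where $\varphi$ is bounded, measurable in $c$, and continuous on positive arrays. A stratumwise analysis is *compatible* if $\varphi(c,f)\in I(f)$ for all $c$ and all positive $f$. This is the sense in which it is irrefutable: whatever the observed law, some causal model produces the reported value.

## 3. Robust sensitivity functionals and estimators

Fix a partition $B_0,\ldots,B_S$ of $\{1,\ldots,m+1\}$ with $m+1\in B_0$. The $S+2$ nuisance blocks are $\pi$ and the collections $\{f_j:j\in B_s\}$.

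Ou et al. (2026) group nodes by assignment pattern. Our results allow any partition, including singletons, which give the weakest form of robustness. The block $B_0$ contains the conditional law of the outcome, which for binary $Y$ is equivalent to its regression.

### 3.1 One-step estimators

Let $V_s$ be the linear span of the block monomials
$$
F_s(b,x,y)=\prod_{j\in B_s}f_j(x_j\mid b[j],x_{<j}),\qquad b\in\{0,1\}^K.
$$
A function of positive arrays is *affine in block $s$* if it belongs to $V_s$ whenever the other blocks are held fixed. The edge g-formula is affine in each block of the assignment-pattern partition.

Take a fitted law $\widehat P=(\widehat\pi,\widehat f)\in\mathcal M$. Let $\widehat p_j(O)$ be the fitted probability, given $C$, of the observed history $(A[j],X_{<j})$. Let $\partial_j\varphi(O)$ be the derivative of $\varphi(C,\cdot)$ at $\widehat f_C$ when only row $(j,A[j],X_{<j})$ moves, in the direction of the point mass at $X_j$ minus the fitted row. The one-step estimator is the sample mean of
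$$
D(O;\widehat P)=\varphi(C,\widehat f_C)+\sum_{j=1}^{m+1}\frac{\partial_j\varphi(O)}{\widehat p_j(O)}. \tag{1}
$$

**Lemma 2.** *Suppose $\varphi(c,\cdot)$ is a polynomial of bounded degree whose coefficients are bounded and measurable in $c$. Then $D(\cdot;\widehat P)$ is bounded. Its mean under $P\in\mathcal M$ is $\Psi(P)$ if only $\pi$ is misspecified. The same holds if only block $s$ is misspecified and $\varphi(c,\cdot)$ is affine in that block for almost every $c$.*

### 3.2 Reassignment functionals

Let $\mathcal B$ be the set of sequences $\beta=(b_1,\ldots,b_m)$ with $b_j\in\{0,1\}^{k(j)}$ that satisfy two conditions:

- $b_j=a_Y[j]$ for every $j\le m$ in $B_0$;
- $b_i=b_j[i]$ whenever $i<j\le m$ belong to the same block.

A *reassignment rule* is a family of distributions of the form
$$
\lambda(\beta\mid x)=\prod_{j\le m}\nu_j(b_j\mid b_{<j},x_{<j}), \tag{2}
$$
where the $\nu_j$ are conditional probability mass functions and each $\lambda(\cdot\mid x)$ is supported on $\mathcal B\cap\prod_j\mathcal A_j$. Thus the history given to a node may be randomized and may depend on earlier variables, but it cannot depend on later ones.

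A *reassignment functional* is
$$
\varphi(f)=\sum_{\beta,x,y}w(\beta,x,y)\,q_\beta(x)\,f_{m+1}(y\mid a_Y,x), \tag{3}
$$
where, for some reassignment rule $\lambda$,
$$
0\le w(\beta,x,y)\le\lambda(\beta\mid x),\qquad \sum_\beta w(\beta,x,y)=y. \tag{4}
$$
The quantities $\lambda$ and $w$ are the sensitivity parameters. They may depend on $c$ but not on $f$.

Formula (3) describes a simple experiment. Generate the mediators under the rule, generate $Y$ under $a_Y$, and report the recoded outcome $w/\lambda$. By (4), the recoding lies in $[0,1]$ and averages to $y$ over the rule. For binary $Y$, (4) forces $w=\lambda y$, so there is no recoding.

### 3.3 The classification

Let $\mathcal M_\delta(P_0,s)$ consist of the laws in $\mathcal M_\delta$ that share with $P_0$ its treatment mechanisms and all its kernels outside $B_s$.

**Theorem 1 (Classification).** *Every reassignment functional is compatible. For a compatible stratumwise analysis $\Psi$, the following are equivalent.*

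(i) *For every $s$, $\delta>0$, and $P_0\in\mathcal M_\delta$, some sequence of estimators $T_n$ satisfies*
$$
\sup_{P\in\mathcal M_\delta(P_0,s)}E_P|T_n-\Psi(P)|\to0 .
$$

(ii) *For every $\widehat P\in\mathcal M$ there is a bounded function $D(O;\widehat P)$ whose mean is $\Psi(P)$ under every $P\in\mathcal M$ that agrees with $\widehat P$ in at least $S+1$ of the $S+2$ nuisance blocks.*

(iii) *For almost every $c$, $\varphi(c,\cdot)$ is a reassignment functional.*

*When these conditions hold, (1) satisfies (ii).*

Condition (i) is a weak requirement. The estimator is told which block is unknown and is given all the others exactly. Its failure therefore cannot be repaired by a different estimating equation or by randomizing treatment.

Now take the setting of the sensitivity analysis of Ou et al. (2026). There $S=1$ and $B_1=\mathbb L=\{j:a_j\ne a_Y[j]\}$, and the assignments in $\mathbb L$ are prefixes of one history $a^{(1)}$. Let $j_1$ be the first node of $\mathbb L$.

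**Corollary 1.** *In this setting, a compatible stratumwise analysis is blockwise multiply robust if and only if, for almost every $c$,*
$$
\varphi(c,f)-\psi_0(f)=\sum_x\{q(x)-q_0(x)\}\sum_y h(c,x,y)f_{m+1}(y\mid a_Y,x),
$$
*where $0\le h\le\lambda$ and $0\le y-h\le1-\lambda$ for some $\lambda=\lambda(c,x_{<j_1})\in[0,1]$.*

*If $Y$ is binary, then $h=\lambda y$, so the effect within each stratum of $(C,X_{<j_1})$ is multiplied by $\lambda$. If also $j_1=1$, then*
$$
\varphi(c,f)-\psi_0(f)=\lambda(c)\{\psi(f)-\psi_0(f)\}. \tag{5}
$$

The condition $j_1=1$ holds for the natural indirect effect. It also holds for the assignment pattern in the Framingham analysis of Ou et al. (2026), although that analysis used continuous variables.

With one mediator, (5) arises when the mediator–outcome association is causal in a fraction $\lambda$ of subjects and entirely confounded in the rest. If the same analysis is used in every stratum, the reported effect is a known multiple of the original effect. Multiplying an estimate by $\lambda>0$ leaves its Wald statistic unchanged.

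Outcomes with interior values allow more. Take one binary mediator, $\mathcal Y=\{0,\tfrac12,1\}$, and $\lambda=\tfrac12$. Both $h(x,\tfrac12)=x/2$ and $h(x,\tfrac12)=(1-x)/2$ are permitted. If treatment shifts the mediator and $Y$ is concentrated enough at $\tfrac12$, these two choices give effects of opposite signs.

Robustness in every block is essential to the classification. With one treatment, one mediator, $a_1\ne a_Y$, and $t\in[0,1]$, consider
$$
t+\sum_x f_1(x\mid0)f_1(x\mid1)\{\mu(x)-t\}.
$$
This functional is compatible by Lemma 1 and affine in the outcome block, but it is not of the form (3).

## 4. Lower bounds

The next result does not require compatibility or differentiability.

**Theorem 2 (Cost of leaving the class).** *Let $\Psi$ be stratumwise, and suppose that $\varphi(c,\cdot)$ fails to be affine in block $s$ for a set of $c$ of positive measure. For any treatment mechanisms bounded away from zero, there are $\delta>0$ and $P_0\in\mathcal M_\delta$ with those mechanisms such that the following hold.*

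(a) *There are $\kappa,\varepsilon_0>0$ such that, for every $n$ and $\varepsilon\le\varepsilon_0$, some array $\widehat f$ satisfies*
$$
\inf_T\ \sup\Big\{E_P|T-\Psi(P)|:\ P\in\mathcal M_\delta(P_0,s),\ \sup_c\|f_c-\widehat f\|_\infty\le\varepsilon\Big\}\ \ge\ \kappa\varepsilon^2 .
$$

(b) *Let $0<\alpha<d/4$. Restrict $\mathcal M_\delta(P_0,s)$ by requiring each entry in block $s$, as a function of $c$, to lie in a fixed Hölder ball of order $\alpha$ and radius greater than one. For large $n$, the minimax absolute error is at least a positive constant times $n^{-4\alpha/(4\alpha+d)}$.*

*The hypothesis holds for some $s$ whenever a compatible stratumwise analysis violates Theorem 1(iii).*

This gives a dichotomy for compatible stratumwise analyses when only one block is unknown. A reassignment functional can be estimated at rate $n^{-1/2}$ with no information about that block. Any other analysis has a block for which an error guarantee slower than $n^{-1/4}$, or smoothness below $d/4$, is insufficient.

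In our notation, the sensitivity functional of Ou et al. (2026, Section 5) has integrand
$$
\varphi_t=\psi+\sum_x q(x)\sum_{j\in\mathbb L}\Big[t_j^1(c,x)\{1-f_j(x_j\mid a_j,x_{<j})\}-t_j^0(c,x)\{1-f_j(x_j\mid a_Y[j],x_{<j})\}\Big].
$$
Their consistency guarantee requires the laws of all intermediate variables to be correct, both inside and outside $\mathbb L$.

**Corollary 2.** *For bounded measurable sensitivity functions, (1) is unbiased for this functional whenever the laws in $\mathbb L$ are correct and either $\pi$ or the block $B_0$ is correct. The condition on $\mathbb L$ cannot in general be dropped. If one $t_j^1$ is a nonzero constant and all other sensitivity functions vanish, Theorem 2 applies to the block $\mathbb L$.*

## 5. Analyses that are not stratumwise

An analysis might combine strata nonlinearly, for example by calibrating its parameters to the observed law. We therefore let $\Psi:\mathcal M\to\mathbb R$ be arbitrary, and call it compatible if
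$$
\int\min I(f_c)\,dc\ \le\ \Psi(P)\ \le\ \int\max I(f_c)\,dc\qquad\text{for all }P\in\mathcal M .
$$
Define
$$
q_*(x)=\prod_{j\le m}\min_{b\in\mathcal A_j}f_j(x_j\mid b,x_{<j}),
$$
$$
\ell(f)=\sum_xq_*(x)\mu(x),\qquad u(f)=1-\sum_xq_*(x)\{1-\mu(x)\}.
$$

To measure the error caused by node $j$ at arbitrarily large sample sizes, put
$$
R_j(\varepsilon)=\sup_{\delta>0,\ \widehat P\in\mathcal M_\delta}\ \inf_{n,T}\ \sup_P E_P|T-\Psi(P)|.
$$
The inner supremum is over $P\in\mathcal M_\delta$ that differ from $\widehat P$ only in the kernel $f_j$ and satisfy $\int\|f_c-\widehat f_c\|_\infty^2\,dc\le\varepsilon^2$.

**Theorem 3 (Range of robust analyses).**

(a) *For every compatible $\Psi$, every $P\in\mathcal M$, and every $\varepsilon\in(0,1]$,*
$$
\sum_{j=1}^mR_j(\varepsilon)\ \ge\ \frac{\varepsilon^2}{4}\,\operatorname{dist}\big(\Psi(P),[\ell(P),u(P)]\big). \tag{6}
$$
*In particular, if $\Psi$ satisfies condition (i) of Theorem 1 for some partition, then $\ell(P)\le\Psi(P)\le u(P)$ for all $P$.*

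(b) *For the singleton partition the interval is exact. Given $P_0\in\mathcal M$ and $v\in[\ell(P_0),u(P_0)]$, some compatible $\Psi$ satisfies condition (i) and has $\Psi(P_0)=v$.*

For the natural indirect effect, $u(P)-\ell(P)$ is the average total variation distance between the two conditional mediator laws. This is the smallest fraction of subjects whose mediator must respond to treatment.

The identified set can be much wider. Suppose a binary mediator is a fair coin in both arms. Then $\ell=u$, whereas $I(f)=[0,1]$ because the data permit $X_1(0)=1-X_1(1)$. No compatible, triply robust analysis can depart from the mediation formula at such a law.

## 6. Discussion

Multiple robustness sharply limits the confounding that an irrefutable sensitivity analysis can express. For a binary outcome and one non-outcome pattern, a stratumwise analysis can ask how much of each stratum's effect is spurious. To ask whether confounding has hidden or reversed that effect, it must rely on a correct model for some block. The loss of robustness in existing sensitivity analyses therefore cannot be avoided merely by choosing another sensitivity function.

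The classification concerns finite-valued variables and robustness to the conditional laws of the observed data. It does not cover nuisance parameterizations that change with the sensitivity parameter. Reparameterization can affect robustness, as odds-ratio models show (Chen, 2007; Ying, 2024). Nor does it cover conservative intervals, which need not estimate any fixed functional consistently.

Two questions remain open. One is the exact range in Theorem 3 when blocks contain several nodes. The other is the corresponding classification for the sequential robustness of regression-based estimators.

---

# Supplementary Materials

Sections S1 and S2 prove the two lemmas. Section S3 proves the lower bounds of Theorem 2, which Section S4 uses in the classification. Section S5 proves the corollaries, and Section S6 proves Theorem 3.

## S1. Identification results: proof of Lemma 1

**(a)** The law of $Z$ ranges over a finite-dimensional simplex. Reproduction is a system of linear equations in that law, with right-hand sides continuous in $f$, and $E\psi(Z)$ is linear in it. This gives convexity, compactness, and the closed graph. Drawing the rows of $Z$ independently from $f$ reproduces $f$ and gives $E\psi(Z)=\psi(f)$.

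**(b)** Draw $z$, and then draw $Z$ from a law that reproduces $z$ and has $E\psi(Z)=v(z)$. Marginally, $Z$ reproduces $f$.

**(c)** Let $Z$ reproduce $f$, and fix $l\le m$. For every $i\le l$ we have $a_l[i]\in\mathcal A_i$. The trajectory under any extension of $a_l$ therefore begins with $x_{\le l}$ almost surely, so row $(l,a_l,x_{<l})$ of $Z$ equals $x_l$.

It follows that the nested path is $x$. The path under $a_Y$ is also $x$. The nested outcome thus equals the outcome under $a_Y$, whose mean is $\mu(x)$.

**(d)** Let $x$ be the path of $z$ under $a_Y$. Since $z$ is not anchored at $x$, there is an $l\le m$ for which the first $l$ values generated under $a_l$ differ from $x_{\le l}$. Take the least such $l$. The nested path then begins with $x_{<l}$.

If the path under $a_l$ also begins with $x_{<l}$, row $(l,a_l,x_{<l})$ already has a value other than $x_l$. Otherwise no treatment history visits that row, and we may give it a value other than $x_l$ without changing any trajectory.

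In either case the nested path is now some $x'\ne x$. No treatment history visits the outcome row $(m+1,a_Y,x')$. Setting that row to $0$ or to $1$ gives $0,1\in I(z)$. ∎

## S2. Estimation results: proof of Lemma 2

Boundedness holds because $\widehat P\in\mathcal M$ and the coefficients are bounded. If $\widehat f_j=f_j$, the $j$th correction in (1) has conditional mean zero given the past. This settles the case in which only $\pi$ is wrong.

Suppose only block $s$ is wrong, and condition on $C$. Only corrections with $j\in B_s$ contribute. For such $j$, the ratio of the true to the fitted probability of a history is $\prod_{i\in B_s,\,i<j}f_i/\widehat f_i$.

By affinity it suffices to consider one block monomial $\prod_{j\in B_s}f_j$, with arguments suppressed. Its corrections have total mean
$$
\sum_{j\in B_s}\Big(\prod_{i\in B_s,\,i<j}f_i\Big)(f_j-\widehat f_j)\Big(\prod_{i\in B_s,\,i>j}\widehat f_i\Big)=\prod_{j\in B_s}f_j-\prod_{j\in B_s}\widehat f_j .
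$$
Adding the plug-in term and averaging over $C$ gives $\Psi(P)$. ∎

## S3. Lower bounds: proof of Theorem 2(a) and (b)

The random-sign construction follows the method of Birgé and Massart (1995) and Robins et al. (2009). We average over its base point so that $\varphi$ need not be differentiable.

**Segments within a block.** Let $f^0,f^1$ be positive arrays that differ only in block $s$. For $j\in B_s$ and $e\in\{0,1\}$, let $F^e_{<j}$ be the product of the entries of $f^e$ at the earlier nodes of that block, along the history indexing the row. For $\tau\in[0,1]$, put
$$
f_j^\tau=\frac{(1-\tau)F^0_{<j}f^0_j+\tau F^1_{<j}f^1_j}{(1-\tau)F^0_{<j}+\tau F^1_{<j}},
$$
and leave the other blocks unchanged.

Each row is a convex combination of the two original rows and is smooth in $\tau$. The block product telescopes to $F_s^\tau=(1-\tau)F_s^0+\tau F_s^1$. With $\pi$ fixed, the conditional law of the observation given $C$ is therefore affine in $\tau$.

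The vector $F_s$ determines a positive block, by summing out its nodes in reverse order and taking ratios. The display shows that these vectors form a convex set. Summing out all nodes of the block also shows that $V_s$ contains the constants. Hence a function is affine in block $s$ exactly when it is affine in $\tau$ along all such segments. These coordinates are the sequence form of game theory (Kuhn, 1953; von Stengel, 1996).

**Choice of a segment.** By continuity in $f$, it suffices to check a countable dense set of pairs $(f^0,f^1)$. So there is one pair for which $g(c,\tau)=\varphi(c,f^\tau)$ is not affine in $\tau$ on a set of $c$ of positive measure.

A continuous function with zero distributional second derivative is affine. Using a countable family of test functions that is dense in the $C^2$ norm, we find $\omega\in C_c^\infty(0,1)$ such that
$$
v(c)=\int g(c,\tau)\omega''(\tau)\,d\tau
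$$
is nonzero on a set of positive measure. Hence some cube $Q\subseteq[0,1]^d$ has $\int_Qv\ne0$.

**The alternatives.** Divide $Q$ into $N$ congruent cubes. Let $\zeta_1,\ldots,\zeta_N$ be rescaled copies, one in each cube, of a nonzero smooth bump $0\le\zeta_0\le1$ supported inside the unit cube. Put $\zeta=\sum_{i=1}^N\zeta_i$.

Let $P_\tau$ have the constant array $f^\tau$. For independent uniform signs $\xi_i$, let $P_{\tau,\xi}$ have array
$$
f_c=f^{\tau+\eta\sum_i\xi_i\zeta_i(c)} .
$$
We use only $\tau\in\operatorname{supp}\omega$ and $\eta$ smaller than the distance from that support to $\{0,1\}$. All these laws lie in one $\mathcal M_\delta(P_0,s)$, where $P_0$ has the constant array $f^0$.

**Separation.** Let $\Gamma(\tau)=E_\xi\Psi(P_{\tau,\xi})-\Psi(P_\tau)$. A change of variables and a Taylor expansion of $\omega$ give
$$
\begin{aligned}
\int\Gamma\omega\,d\tau
&=\int_Q\!\int g(c,\tau)\Big\{\frac{\omega(\tau-\eta\zeta(c))+\omega(\tau+\eta\zeta(c))}2-\omega(\tau)\Big\}\,d\tau\,dc\\
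&=\frac{\eta^2}2\int_Qv\zeta^2+O(\eta^4),
\end{aligned}
$$
uniformly in $N$. By periodic averaging, $\int_Qv\zeta^2\to(\int\zeta_0^2)\int_Qv\ne0$ as $N\to\infty$.

Thus there is $\kappa_0>0$ such that, for all small $\eta$ and large $N$, some $\tau$ has $|\Gamma(\tau)|\ge\kappa_0\eta^2$. Fix that $\tau$. The cubes contribute independently to $\Psi(P_{\tau,\xi})$, so its standard deviation is at most $\sigma=\|\varphi\|_\infty N^{-1/2}$.

**Indistinguishability.** The likelihood ratio of $P_{\tau,\xi}$ to $P_\tau$ is $1+\eta\sum_i\xi_i\zeta_i(C)L(O)$, where $L$ is uniformly bounded and has conditional mean zero given $C$. Put $\gamma_i=\eta^2E_{P_\tau}(\zeta_i^2L^2)=O(\eta^2/N)$ and $\overline P=E_\xi P_{\tau,\xi}^n$. With $\xi'$ an independent copy of $\xi$,
$$
1+\chi^2(\overline P,P_\tau^n)=E_{\xi,\xi'}\Big(1+\sum_i\gamma_i\xi_i\xi_i'\Big)^n\le\prod_i\cosh(n\gamma_i)\le\exp(\kappa_1n^2\eta^4/N)
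$$
for a constant $\kappa_1$. If the exponent is at most $\log2$, the total variation distance is at most $1/2$.

Suppose $T$ has risk at most $r$ on all these laws, and let $G=\{|T-\Psi(P_\tau)|\ge|\Gamma|/2\}$. Markov's inequality gives
$$
\frac12\le P_\tau^n(G)+\overline P(G^c)\le\frac{2r}{|\Gamma|}+\frac{2(r+\sigma)}{|\Gamma|}.
$$
Consequently,
$$
r\ge\kappa_0\eta^2/8-\sigma/2. \tag{S1}
$$

**Conclusion.** For (a), take $\eta$ to be a small fixed multiple of $\varepsilon$, take $N$ large enough for the given $n$ and $\varepsilon$, and put $\widehat f=f^\tau$. The map $\tau\mapsto f^\tau$ is Lipschitz, so the alternatives lie in the required ball. Now apply (S1).

For (b), take $N\asymp n^{2d/(4\alpha+d)}$ and $\eta=\kappa_2N^{-\alpha/d}$ with $\kappa_2$ small. The exponent above is then small, and smoothness of $\tau\mapsto f^\tau$ puts the alternatives in the Hölder ball. Since $\alpha<d/4$, we have $\sigma=o(\eta^2)$. Finally $\eta^2\asymp n^{-4\alpha/(4\alpha+d)}$, so (S1) gives the claim. ∎

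## S4. Classification: proof of Theorem 1

Call a polynomial *node-linear* if each of its monomials contains at most one entry from each kernel. If $g$ is node-linear and $z$ has rows drawn independently from $f$, then $g(f)=Eg(z)$.

### S4.1 Sufficiency

Let $\varphi$ satisfy (3) and (4). By (2), $\lambda(\beta\mid x)q_\beta(x)$ is the probability of $(\beta,x)$ in a sequential experiment. Hence $0\le\varphi\le1$ on all arrays.

At an array anchored at $x$, every $\beta\in\prod_j\mathcal A_j$ has $q_\beta(x')=1\{x'=x\}$. The second condition in (4) then gives $\varphi=\mu(x)$. By Lemma 1(c) and (d), $\varphi(z)\in I(z)$ for every deterministic $z$. Since $\varphi$ is node-linear, Lemma 1(b) gives compatibility.

For $\beta\in\mathcal B$, each term of (3) is a product of one monomial from each block. Thus $\varphi$ is affine in every block, and Lemma 2 gives (iii) ⇒ (ii). The sample mean of $D(O;P_0)$ gives (ii) ⇒ (i).

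### S4.2 Necessity

By Theorem 2(a), condition (i) implies that $\varphi(c,\cdot)$ is affine in every block for almost every $c$. Fix such a $c$ and suppress it. We show that a compatible function that is affine in every block is a reassignment functional. This also proves the last sentence of Theorem 2.

For each finite-dimensional space $V_s$, choose positive values of the block whose evaluations form a basis of the dual space. Interpolating in one block after another shows that $\varphi\in V_0\otimes\cdots\otimes V_S$. So $\varphi$ extends to a node-linear polynomial on all arrays. By the closed graph in Lemma 1(a), the extension satisfies $\varphi(f)\in I(f)$ everywhere.

Call an array *treatment-free* if its kernels $f_1,\ldots,f_m$ do not depend on $b$. We use two facts.

**Fact A.** *If a nonnegative node-linear polynomial $g$ vanishes at $f$, it vanishes at every array whose rows have supports contained in those of $f$.*

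Indeed, $0=g(f)=Eg(z)$, so $g$ vanishes at every deterministic selection from these supports. Averaging over such selections proves the fact. In particular, if $g$ vanishes when all rows are uniform, then $g\equiv0$.

**Fact B.** *On treatment-free arrays, $\varphi=\psi$.*

Draw one value independently for each $(j,x_{<j})$ with $j\le m$, and use it for every $b$. Leave the outcome kernel unchanged. The resulting array is anchored, so $\varphi$ and $\psi$ agree there by Lemma 1(c). Both are node-linear, so taking expectations proves the fact.

**Step 1: the outcome kernel.** Eliminate the entries $f_{m+1}(0\mid b,x)$ to write
$$
\varphi=e+\sum_{b,x}\sum_{y\ne0}e_{b,x,y}\,f_{m+1}(y\mid b,x),
$$
where the coefficients are node-linear in $f_1,\ldots,f_m$. Entries of the outcome row $(b,x)$ occur only in the block monomials $F_0(b,x,\cdot)$. Therefore
$$
e_{b,x,y}=\Big\{\prod_{j\in B_0,\ j\le m}f_j(x_j\mid b[j],x_{<j})\Big\}\,r_{b,x,y},\qquad r_{b,x,y}\in V_1\otimes\cdots\otimes V_S. \tag{S2}
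$$

The function $e$ is the value of $\varphi$ when every outcome row is the point mass at $0$. It is nonnegative, and by Fact B it vanishes at uniform mediator kernels. Fact A gives $e\equiv0$.

It follows that $e_{b,x,y}$ is the value of $\varphi$ when the single outcome row $(b,x)$ is changed to the point mass at $y$. So it is nonnegative. For $b\ne a_Y$, Facts A and B show that it is identically zero. Write $e_{x,y}=e_{a_Y,x,y}$ and $e_{x,0}=0$.

Now set all outcome rows to $1$ and apply the same argument to $1-\varphi$. This gives
$$
\sum_xe_{x,1}\equiv1. \tag{S3}
$$
Changing the row $(a_Y,x)$ from $1$ to $y$ gives $\varphi=1-e_{x,1}+e_{x,y}$, which is at most one. Hence
$$
0\le e_{x,y}\le e_{x,1}. \tag{S4}
$$

**Step 2: each coefficient involves only its own path.** Fix $x$ and $y$. By Fact B,
$$
e_{x,y}=y\,q(x)\quad\text{on treatment-free arrays.} \tag{S5}
$$

Fix $s\ge1$ and let $J=\max B_s$. Consider the treatment-free array that is uniform, except that the rows $(J,b,x_{<J})$ are uniform on the values other than $x_J$. By (S5), $e_{x,y}$ vanishes there. By Fact A, it vanishes whenever $f_J(x_J\mid b,x_{<J})=0$ for all $b$.

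Let $U_s$ be the map that, in each of these rows, moves the mass at $x_J$ to one fixed other value. Put $\Delta_sg=g-g\circ U_s$. We have just shown that $e_{x,y}\circ U_s=0$, so $\Delta_se_{x,y}=e_{x,y}$.

The operator $\Delta_s$ acts only on block $s$. It sends each monomial of that block to zero or to $\pm F_s(b,x,y)$ for some $b$, where $x$ is the fixed path. Applying $\Delta_1\cdots\Delta_S$ to (S2) therefore yields constants $w$ with
$$
e_{x,y}=\sum_{\beta\in\mathcal B}w(\beta,x,y)\,q_\beta(x). \tag{S6}
$$

To isolate one coefficient, take an array with $f_j(x_j\mid b,x_{<j})=1\{b=b_j\}$ for every $j\le m$. There $q_{\beta'}(x)=1\{\beta'=\beta\}$. Define $\lambda(\beta\mid x)=w(\beta,x,1)$. Evaluating (S4) at this array gives $0\le w\le\lambda$. Comparing (S5) with (S6) gives $\sum_\beta w=y$. Thus (3) and (4) hold, and it remains to show that $\lambda$ is a reassignment rule.

**Step 3: the rule does not anticipate.** Put $\lambda_m(b_{\le m},x_{\le m})=\lambda(\beta\mid x)$, extended by zero outside $\mathcal B$. By (S3) and (S6), the identity
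$$
\sum_{b_{\le j},\,x_{\le j}}\lambda_j(b_{\le j},x_{\le j})\prod_{i\le j}f_i(x_i\mid b_i,x_{<i})=1\quad\text{for all arrays} \tag{S7}
$$
holds for $j=m$.

Suppose it holds for some $j\ge1$. Change only the row $(j,b_j,x_{<j})$, from the point mass at $v$ to the point mass at $v'$, and subtract. We obtain
$$
\sum_{b_{<j}}\{\lambda_j(b_{\le j},x_{<j},v)-\lambda_j(b_{\le j},x_{<j},v')\}\prod_{i<j}f_i(x_i\mid b_i,x_{<i})=0 .
$$
Isolating each $b_{<j}$ as in Step 2 shows that $\lambda_j$ does not depend on $x_j$. Hence $\lambda_{j-1}=\sum_{b_j}\lambda_j$ satisfies (S7) with $j-1$ in place of $j$.

The induction ends with $\lambda_0=1$. Put $\nu_j=\lambda_j/\lambda_{j-1}$, choosing any distribution when the denominator is zero. These are probability mass functions for $b_j$ given $(b_{<j},x_{<j})$, and their product is $\lambda$. This proves (2).

**Step 4: the support.** Fix $x$ and take an array with $f_j(x_j\mid b,x_{<j})=1\{b\in\mathcal A_j\}$ for every $j\le m$. It is anchored at $x$, so $e_{x,1}=1$ there by Lemma 1(c). By (S6), $\lambda(\cdot\mid x)$ gives probability one to $\prod_j\mathcal A_j$. ∎

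## S5. Proofs of the corollaries

**Corollary 1.** For $j\in\mathbb L$ we have $\mathcal A_j=\{a_Y[j],a^{(1)}[j]\}$. The history at the last node of $\mathbb L$ determines the histories at all its other nodes. So $\mathcal B\cap\prod_j\mathcal A_j$ contains exactly two sequences, corresponding to $q_0$ and $q$.

These sequences first differ at $j_1$. By (2), the probability of the second is a function $\lambda(c,x_{<j_1})$, and every such function defines a rule. Let $h$ be the weight $w$ of the second sequence. By (4), the first has weight $y-h$, and the stated inequalities and formula follow. At $y=0$ they force $h=0$, and at $y=1$ they force $h=\lambda$. ∎

**Corollary 2.** With the kernels in $\mathbb L$ fixed, $\varphi_t$ is a linear combination of the monomials $F_0(a_Y,x,y)$. Lemma 2 gives the first claim.

If $t_j^1\equiv t\ne0$ and the other sensitivity functions vanish, then
$$
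\varphi_t-\psi=t\sum_{x_{<j}}\Big\{\prod_{i<j}f_i(x_i\mid a_i,x_{<i})\Big\}\Big\{1-\sum_vf_j(v\mid a_j,x_{<j})^2\Big\}.
$$
On positive arrays this is strictly concave or strictly convex in a row of node $j$. Every member of $V_1$ is affine in each row, so $\varphi_t$ is not affine in the block $\mathbb L$. ∎

## S6. Arbitrary functionals: proof of Theorem 3

### S6.1 Part (a)

We make the mediator kernels nearly deterministic in small steps. Each step almost preserves $\ell$ and $u$ and is almost invisible to a given estimator. The device of hiding the changes in rough functions of $C$ goes back to Robins and Ritov (1997).

**Splitting a kernel.** Fix $j\le m$ and $\theta\in(0,1)$. For each $x_{<j}$, couple the rows indexed by $b\in\mathcal A_j$ as follows. With probability $\min_{b\in\mathcal A_j}f_j(v\mid b,x_{<j})$, all take the value $v$. With the remaining probability, draw them independently from their normalized residual distributions. Draw the other rows independently.

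This gives a random deterministic kernel $z_j$ with $Ez_j=f_j$. For each $v$, at least one residual distribution gives $v$ probability zero. Therefore $E\min_bz_j=\min_bf_j$ entrywise, where the minima are over $\mathcal A_j$.

Put $f_j'=(1-\theta)z_j+\theta f_j$. Then
$$
Ef_j'=f_j,\qquad E\min_bf_j'=\min_bf_j. \tag{S8}
$$
For the second equality, Jensen's inequality gives one direction. The bound $\min_bf_j'\ge(1-\theta)\min_bz_j+\theta\min_bf_j$ gives the other. The whole draw can be generated from one uniform random variable, measurably in $f_j$.

**One step.** Let $P\in\mathcal M_\delta$, let $Q$ be a covariate set of measure at most $\varepsilon^2$, and let $\gamma>0$. Consider the neighborhood in the definition of $R_j(\varepsilon)$, with center $P$ and positivity constant $\theta\delta$. Choose $n$ and an estimator $T$ with risk at most $R_j(\varepsilon)+\gamma$ on it. Since $0\le\Psi\le1$, we may take $0\le T\le1$.

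Cut $Q$ into $N$ pieces of equal measure. On each piece replace $f_j$ by $f_j'$, using one independent uniform variable per piece. The resulting random law $P'$ always lies in the neighborhood.

Condition on the covariates of a sample, and suppose no two of them fall in the same piece. By the first equality in (S8), the conditional law of the sample, averaged over $P'$, is then the same as under $P$. For $2n$ observations the excluded event has probability at most $2n^2/N$.

Applying this to one sample and to two samples of size $n$ shows that the first two moments of $E_{P'}T$ converge to $E_PT$ and $(E_PT)^2$. Thus $E_{P'}T\to E_PT$ in probability as $N\to\infty$.

By the second equality in (S8), $\ell(P')$ and $u(P')$ have means $\ell(P)$ and $u(P)$. Their variances are $O(1/N)$. For large $N$, some realization $P'$ therefore satisfies
$$
|\Psi(P')-\Psi(P)|\le2R_j(\varepsilon)+3\gamma,\qquad |\ell(P')-\ell(P)|+|u(P')-u(P)|\le\gamma. \tag{S9}
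$$

**Iteration.** Partition the covariate space into $\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-2}$ sets of measure at most $\varepsilon^2$. Apply (S9) successively to each set and each $j\le m$. In the final law $P^\dagger$, every mediator kernel is within $\theta$ of a deterministic kernel, at every $c$.

If the mediator kernels of $f$ are exactly deterministic, then $[\ell(f),u(f)]$ equals $\{\mu(x)\}$ when $f$ is anchored at $x$, and $[0,1]$ when it is anchored nowhere. In both cases it contains $I(f)$.

The set of arrays is compact, $\ell$ and $u$ are continuous, and $I$ has a closed graph. So there is a function $e(\theta)\to0$ as $\theta\to0$ such that
$$
I(f)\subseteq[\ell(f)-e(\theta),\,u(f)+e(\theta)]
$$
whenever the mediator kernels are within $\theta$ of deterministic ones. Compatibility at $P^\dagger$, together with (S9), now gives
$$
\operatorname{dist}\big(\Psi(P),[\ell(P),u(P)]\big)\le e(\theta)+2\varepsilon^{-2}\sum_{j\le m}\{2R_j(\varepsilon)+4\gamma\}.
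$$
Letting $\gamma$ and $\theta$ tend to zero proves (6).

Under condition (i), each $R_j(\varepsilon)$ is zero, because its neighborhoods lie in the sets $\mathcal M_\delta(\widehat P,s)$ with $j\in B_s$. This proves the remaining assertion of (a).

### S6.2 Part (b)

At the law $P_0$, choose a measurable $\sigma_j(c,x_{\le j})\in\mathcal A_j$ that minimizes $f_j(x_j\mid b,x_{<j})$ over $b\in\mathcal A_j$. Hold these choices fixed. For any array, put $\widetilde q(x)=\prod_{j\le m}f_j(x_j\mid\sigma_j,x_{<j})$ and define
$$
\vartheta^-(c,f)=\sum_x\widetilde q(x)\mu(x),\qquad \vartheta^+(c,f)=1-\sum_x\widetilde q(x)\{1-\mu(x)\}.
$$

Both functions are node-linear. They equal $\mu(x)$ at arrays anchored at $x$, and they satisfy $\vartheta^-\ge0$ and $\vartheta^+\le1$ everywhere. By Lemma 1(c) and (d), the inequalities
$$
\vartheta^-\ge\min I,\qquad \vartheta^+\le\max I
$$
hold at deterministic arrays. By Lemma 1(b), they hold at all arrays.

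Let $\Theta^\pm(P)=\int\vartheta^\pm(c,f_c)\,dc$, and set
$$
\Psi^-=\min(\psi,\Theta^-),\qquad \Psi^+=\max(\psi,\Theta^+).
$$
Both are compatible, because $\psi$ is. Since $a_j\in\mathcal A_j$, we have $q_*\le q$ and hence $\ell\le\psi\le u$. The choice of $\sigma_j$ therefore gives $\Psi^-(P_0)=\ell(P_0)$ and $\Psi^+(P_0)=u(P_0)$.

For the singleton partition, Lemma 2 gives bounded estimating functions for $\psi$, $\Theta^-$, and $\Theta^+$ that are unbiased whenever at most one nuisance block is wrong. Minima and maxima are Lipschitz, so $\Psi^-$ and $\Psi^+$ satisfy condition (i). Every fixed convex combination of them is compatible and satisfies (i), and one such combination takes the value $v$ at $P_0$. ∎
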